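# Online Convex Optimization with Arbitrary Preference Feedback Reduces to One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems are often steered by coarse human responses, such as comparisons, rankings and ratings. We consider online convex optimization in which the learner presents $K$ points per round, pays their average loss, and sees a finite-valued signal whose law depends on the $K$ losses in an arbitrary way. We prove that, for **every** such feedback model, the adversarial minimax regret in dimension $d$ equals $T$ times the minimax error of a stochastic optimization problem on the unit interval, up to a factor $\widetilde O(d^3)$. This factor does not depend on the model, which need not be smooth, monotone or continuous.

For Plackett–Luce and Thurstone rankings we obtain regret $\widetilde O(\sqrt T+d^{3/2}\sqrt{T/K}+d^{7/2})$. The earlier bound was $O(T^{3/4})$, for $K=2$. We also classify analytic models. Their regret in fixed dimension is either $\widetilde\Theta(\sqrt T)$ or $\widetilde\Theta(T)$, and a linear-algebraic test decides which.

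## 1 Introduction

People rarely report numerical losses. They choose between two candidates, rank a short list, or give a thumbs-up. Such responses drive preference-based reinforcement learning (Christiano et al., 2017) and online retrieval (Yue and Joachims, 2009). Successive users differ in what they want and in how they answer, so adversarial online convex optimization (OCO) is a natural model.

With noisy loss values, regret $\widetilde O(d^{3/2}\sqrt T)$ is attainable (Bakhtiari et al., 2026; mt0-svg, 2026; He and Zhang, 2026). Much less is known for preferences. Lu et al. (2026) obtain $O(T^{3/4})$ regret from pairwise comparisons, under a link with bounded curvature and a known nonzero slope at zero. Their $\widetilde O(\sqrt T)$ bound needs smooth and strongly convex losses. They give no lower bound, and they leave longer rankings and other preference models open. Appendix A reviews related work. We address the general question:

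> *Given any rule that turns losses into responses, what is the best possible regret?*

The obstacle is that each loss is seen once. The learner cannot repeat a query to invert the response curve, and an average of nonlinear responses does not determine the average loss. Comparing nearby points reduces the distortion but also weakens the signal.

We show that this difficulty is entirely one-dimensional. A model is as useful as its best *probe*: a one-round estimate of the loss difference across a segment, whose error may grow with the curvature of the loss on that segment.

**Contributions.**

- **A reduction for every feedback model** (Section 3). Theorem 1 shows that adversarial regret in $\mathbb R^d$, stochastic optimization error on $[0,1]$, and the cost of the best probe determine one another. Thus neither dimension, nor adversarial losses, nor paying for exploration changes the exponent of $T$.
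- **Rankings** (Section 4.1). Ranking $K$ points improves the leading term by a factor $\sqrt K$, until it reaches the dimension-free full-information rate.
- **A classification** (Section 4.2). An analytic model has regret $\widetilde\Theta(\sqrt T)$ exactly when zero lies outside the affine hull of its Jacobians at ties. For a mixture of Plackett–Luce and Thurstone annotators, pairs force nearly linear regret while triples permit $\widetilde O(\sqrt T)$.

**Technical Novelty.**

- **Bias proportional to curvature is harmless.** Our Newton method tolerates arbitrary errors of this size. The analysis uses the square root of a quadratic form in homogeneous coordinates, with a decreasing weight that absorbs the bias even for distant comparators.
- **Every one-dimensional algorithm yields a probe.** A duality argument extracts an estimator with exactly this kind of bias. Subdividing the segment then makes the bias small enough for dimension $d$.

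| Feedback | Minimax regret | Result |
|---|---|---|
| Any finite-valued model | $\widetilde\Theta_d(V_T)$ | Theorem 1 |
| Plackett–Luce or Thurstone ranking, unit scale | $\widetilde O(\sqrt T+d^{3/2}\sqrt{T/K}+d^{7/2})$ | Theorem 3 |
| Analytic, zero outside the affine hull | $\widetilde\Theta_d(\sqrt T)$ | Theorem 4 |
| Analytic, zero in the affine hull | $\Omega(T/\log T)$ | Theorem 4 |

*Table 1: Results for convex Lipschitz losses. Here $V_T$ is the cost of the best probe, and the subscript $d$ hides polynomial factors in the dimension.*

## 2 Preliminaries

**Online Setup and Assumptions.** The domain $\mathcal K\subset\mathbb R^d$ is convex and compact, contains $0$, and has diameter $1$. A *loss* is a convex $1$-Lipschitz function with values in a fixed open interval $\mathcal I\supset[0,1]$, which may be $\mathbb R$. A general diameter $D$ and Lipschitz constant $G$ are handled by rescaling, which multiplies regret by $GD$. We write $\Pi$ for projection onto $\mathcal K$, and $\|\cdot\|$ for Euclidean and operator norms.

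**Definition 1 (Feedback model).** A model consists of an integer $K\ge1$, a finite signal set $\mathcal O$, and a nonempty set $\mathcal M$ of *channels*. A channel is a Borel map $p$ from $\mathcal I^K$ to probability distributions on $\mathcal O$.

An oblivious adversary fixes losses $f_t$ and channels $p_t\in\mathcal M$. In round $t$ the learner, who knows $\mathcal M$, queries $x_{t,1},\dots,x_{t,K}\in\mathcal K$ and observes only
$$o_t\sim p_t\big(f_t(x_{t,1}),\dots,f_t(x_{t,K})\big).$$
A singleton $\mathcal M$ is a known response rule. A larger set describes annotators whose rules are unknown and may change. Dueling feedback with link $\rho$ is the case $K=2$, $p_{\pm1}(y)=(1\pm\rho(y_1-y_2))/2$.

**Regret.** Let $R_T(\mathcal K)$ be the infimum over learners, and supremum over adversaries, of
$$\mathbb E\sum_{t=1}^T\frac1K\sum_{i=1}^Kf_t(x_{t,i})-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$

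**The One-Dimensional Problem.** Let $\mathcal H$ be the set of losses on $[0,1]$. A *population* is a finitely supported distribution $P$ on $\mathcal H\times\mathcal M$. Its mean loss is denoted $\bar h$. An algorithm makes $n$ adaptive queries in $[0,1]^K$ at no cost, each answered by a fresh $(h,p)\sim P$. It then outputs $\hat s\in[0,1]$. Define
$$\mathcal E_n=\inf_{\rm algorithms}\ \sup_P\ \big(\mathbb E\,\bar h(\hat s)-\min\bar h\big).$$

## 3 Probe Reduction Framework

Section 3.1 states the main theorem. Sections 3.2–3.4 describe the algorithm behind its upper bound. Full proofs are in Appendices B–E.

### 3.1 Probes and the main theorem

For $h\in\mathcal H$, define the endpoint difference and the Jensen gap by
$$\Delta(h)=h(1)-h(0),\qquad J(h)=\tfrac12\big(h(0)+h(1)\big)-h(\tfrac12)\ge0.$$

**Definition 2 (Probe).** A $(B,\varepsilon,\kappa)$-probe is a randomized rule that makes one query in $[0,1]^K$, sees the signal, and outputs $Y\in[-B,B]$ with
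$$|\mathbb EY-\Delta(h)|+\frac{\mathbb EY^2}{B}\le\varepsilon+\kappa J(h)\qquad\text{for all }h\in\mathcal H,\ p\in\mathcal M.\tag{1}$$
Let $V_n$ be the infimum of $B+n\varepsilon$ over all $(B,\varepsilon,16)$-probes.

**Theorem 1 (Reduction to one dimension).** There is an absolute constant $C$ such that, for every feedback model, every $\mathcal K\subset\mathbb R^d$ and every $T\ge1$,
$$\frac{V_T}{264}\ \le\ T\mathcal E_T\ \le\ R_T(\mathcal K)\ \le\ Cd^3\log^{14}(2dT)\,V_{\lceil T/d\rceil}.$$
Moreover, $V_T\ge\sqrt T/2$.

Since $V_n$ is nondecreasing, the quantities $V_T$, $T\mathcal E_T$, $R_T([0,1])$ and $R_T(\mathcal K)$ agree up to $\widetilde O(d^3)$. The proof uses two facts about probes.

**Lemma 1 (Extraction).** $V_n\le264\,n\mathcal E_n$.

**Lemma 2 (Subdivision).** Let $0<\theta\le1$ and $0<\delta\le1/4$. A $(B,\varepsilon,\kappa)$-probe yields an $(NB,\ N\varepsilon+\kappa\delta,\ \kappa\theta)$-probe, where $N=O(\theta^{-1}\log(1/\delta))$.

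*Proof outline.* A minimax theorem reduces Lemma 1 to a single population. If its mean loss is sloped and nearly affine, a good optimizer must distinguish it from its mirror image. The optimizer's queries then support a good estimator. For Lemma 2, endpoint differences add over a partition, while the total Jensen gap shrinks. ∎

### 3.2 The probe-to-Newton wrapper

A probe can be run on any segment of $\mathcal K$, because the restriction of a loss, parametrized by $[0,1]$, lies in $\mathcal H$. To treat rankings, we allow several probes per round. For a large absolute constant $C_0$, set
$$L=\lceil C_0\log(2dT)\rceil,\qquad A=dL^4,\qquad\lambda=\frac1{AL},\qquad\mu=(A/20)^2.$$

**Assumption 1 (Parallel probes).** Let $B\ge\max\{A^{3/2},\sqrt T/(dA)\}$ and $\varepsilon=dB/T$. In one round, the learner can run a rule on each of $m$ segments and receive conditionally independent outputs in $[-B,B]$. The rule chooses the relative positions of its queries independently of the segments. On a segment of length at most $d^{-1/2}$, its output $Y$ and the restriction $h$ of the current loss satisfy
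$$|\mathbb EY-\Delta(h)|\le\varepsilon+J(h)/A,\qquad\mathbb EY^2\le mB\big(\varepsilon+J(h)/A\big).$$

Put $\eta=1/B$ and $\bar x=(x,1)\in\mathbb R^{d+1}$. The algorithm stores a center $w$, an affine function $\ell$, and a quadratic $Q(x)=\bar x^\top M\bar x$ with $M$ symmetric.

**Algorithm 1 (Probe-to-Newton).** Begin each epoch with $w=0$, $\ell=0$ and $M=\mu I$. In each round:

1. Set $\Lambda=[I_d,\,-w]$, $S=(\Lambda M^{-1}\Lambda^\top)^{1/2}$ and $v(x)=S^{-1}(x-w)$.
2. Draw independent $Z_1,\dots,Z_m\sim N(0,I_d)$ and set $X_i=w+SZ_i$. Probe the segment from $w$ to $\Pi X_i$ to obtain $Y_i$. Place any unused query points at $w$.
3. Set $\widetilde Y_i=\big(Y_i+A\operatorname{dist}(X_i,\mathcal K)\big)\mathbf 1\{\|Z_i\|^2\le dL\}$ and
$$\widehat g=\frac1m\sum_i\widetilde Y_iZ_i,\qquad\widehat H=\frac1m\sum_i\widetilde Y_i(Z_iZ_i^\top-I).$$
4. Add $\eta\langle\widehat g,v(x)\rangle$ to $\ell(x)$, and add $\eta\lambda\,v(x)^\top\widehat Hv(x)$ to $Q(x)$. Move $w$ to the minimizer of $\ell+Q/2$ on $\mathcal K$.
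5. If $M\not\succeq(\mu/4)I$, halt and play $0$ from then on. Otherwise, if $Q(w)>A^2$, begin a new epoch.

Besides the probes, a round takes $O(d^3+md^2)$ arithmetic operations, $m$ projections, and one convex quadratic minimization over $\mathcal K$.

### 3.3 Estimator bounds and bias control

Fix a round played before halting, with loss $f$, and condition on the past. Let $\bar f(x)=\min_{x'\in\mathcal K}\{f(x')+\|x-x'\|\}$, a convex $1$-Lipschitz extension of $f$. Define
$$F=\bar f+A\operatorname{dist}(\cdot,\mathcal K),\qquad\psi(z)=F(w+Sz)-f(w),$$
$$g=\mathbb E[\psi(Z)Z],\qquad H=\mathbb E[\psi(Z)(ZZ^\top-I)],\qquad c=\operatorname{tr}H,\qquad b=\varepsilon+c/A,$$
where $Z\sim N(0,I_d)$. The matrix $H$ is the Hessian of a Gaussian smoothing of the convex function $\psi$, so $H\succeq0$. In the analysis of the algorithm, $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_0$.

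**Lemma 3 (One round).** Suppose Assumption 1 holds and $A^2B\le T$. Then:

- (a) $\|\mathbb E\widehat g-g\|+\|\mathbb E\widehat H-H\|\lesssim Lb$.
- (b) $\mathbb E\|\widehat g\|^2\lesssim dLBb$ and $\|\mathbb E[\widehat H^2]\|\lesssim dL^2Bb$. For fixed $0\preceq W\preceq I$, also $\mathbb E(\operatorname{tr}W\widehat H)^2\lesssim d^2L^2Bb$.
- (c) For $u\in\mathcal K$ and $v=v(u)$, with $0/0=0$,
$$\langle g,v\rangle+\frac{v^\top Hv}{\sqrt L\,\|v\|}\le f(u)-f(w)+2c+\varepsilon.$$
- (d) The expected average loss of the queries is at most $f(w)+c$.

*Proof outline.* The Jensen gap of a probed segment and the projection penalty are both at most the nonlinear part of $\psi$. That part has mean at most $c$. For (c), average the tangent planes of $\psi$ under a Gaussian tilted toward $v$. ∎

### 3.4 Regret transfer

**Theorem 2 (Probe-to-regret transfer).** Under Assumption 1, Algorithm 1 has expected regret at most $A^2B$.

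*Proof outline.* A determinant potential bounds the total curvature in an epoch, and hence the total bias. We then track $\ell(u)+a\sqrt{Q(u)}-\min_{\mathcal K}(\ell+Q/2)$. The bias affects this quantity in proportion to $\sqrt{Q(u)}$, so a small decrease in $a$ cancels it. An epoch ends only when the potential has grown enough to pay for that epoch's errors. ∎

## 4 Consequences: Rankings and Other Preference Models

Proofs for this section are in Appendix F.

### 4.1 Ranking feedback

Suppose the user reports the increasing order of $f_t(x_{t,i})-\tau\xi_i$, for $i=1,\dots,K$. The scale $\tau>0$ is known. Independent standard Gumbel variables $\xi_i$ give the Plackett–Luce model, and independent standard normal variables give the Thurstone model.

**Theorem 3 (Rankings).** In both models, for every $K\ge2$,
$$R_T(\mathcal K)=\widetilde O\Big(\sqrt T+(1+\tau)d^{3/2}\sqrt{T/K}+d^{7/2}+\tau d^2\Big).$$
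In the Thurstone model on a ball, with $\mathcal I=\mathbb R$ and $KT\ge\max\{d,\tau^2d^2\}$,
$$R_T(\mathcal K)=\Omega\big(\sqrt T+\tau d\sqrt{T/K}\big).$$

The case $K=2$ covers Bradley–Terry and probit duels with nonsmooth losses. The lower bound also shows that a polynomial factor in $d$ is needed in Theorem 1.

### 4.2 Classification of analytic models

Call a model *analytic* if the following holds for some $r\in(0,1]$. For all $p\in\mathcal M$, $o\in\mathcal O$ and $y\in\mathcal I$, the function $z\mapsto p_o(y\mathbf 1+z)$ extends holomorphically to $\{z\in\mathbb C^K:\max_i|z_i|<2r\}$, and these extensions are uniformly bounded. Collect the Jacobians at ties in the set
$$\mathcal D=\big\{(\partial_ip_o(y\mathbf 1))_{i,o}:\ p\in\mathcal M,\ y\in\mathcal I\big\}.$$

**Theorem 4 (Dichotomy).** For an analytic model, with constants depending on the model:

- (a) If $0\notin\operatorname{aff}\mathcal D$, then $R_T(\mathcal K)$ is $\Omega(\sqrt T)$ and $\widetilde O(d^{5/2}\sqrt T)$.
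- (b) If $0\in\operatorname{aff}\mathcal D$, then $R_T(\mathcal K)=\Omega(T/\log(2T))$.

**Corollary 1.** In fixed dimension:

1. An analytic family of dueling links has regret $\widetilde\Theta(\sqrt T)$ if all links share one nonzero slope at zero. Otherwise its regret is $\widetilde\Theta(T)$.
2. Suppose each of $K$ points independently receives a thumbs-up with probability $1/(1+e^{f_t(x)})$. For every fixed $K$ the regret is $\widetilde\Theta(T)$, even if $\mathcal I$ is bounded.
3. Suppose each annotator follows either the Plackett–Luce or the Thurstone model, with $\tau=1$. The regret is $\widetilde\Theta(T)$ for $K=2$ and $\widetilde\Theta(\sqrt T)$ for $K=3$.

### 4.3 Affine losses do not determine the rate

The one-dimensional convex losses in Theorem 1 cannot be replaced by affine ones.

**Proposition 1.** Consider a dueling link with $\rho(z)=-(\operatorname{sgn}z+z)/2$ on $[-1,1]$. In fixed dimension, regret $\widetilde O(\sqrt T)$ is attainable against affine losses, but $R_T(\mathcal K)=\Omega(T)$.

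## 5 Conclusion

For any finite-valued feedback that depends on the queried losses, a one-round problem on an interval determines the regret of OCO up to dimension and logarithmic factors. This gives the optimal horizon exponent for rankings and for all analytic models.

Three questions remain. We do not know the best power of $d$ in Theorem 1. Our extraction of a probe is nonconstructive for general channels, although the probes behind Section 4 only require polynomial extrapolation weights. Finally, we have treated static regret, and a comparable reduction for dynamic regret is open.

## References

- Aiyer, S., Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
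- Bubeck, S., Eldan, R., Lee, Y. T. (2021). Kernel-based methods for bandit convex optimization. *J. ACM*.
- Chayti, E. M., El Bakkali, T., Saadi, O. (2026). Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622.
- Chidambaram, K., Seetharaman, K. V., Syrgkanis, V. (2025). Direct preference optimization with unobserved preference heterogeneity: the necessity of ternary preferences. Preprint.
- Christiano, P., et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Echenique, F., Fallah, A., Huang, B., Jordan, M. I. (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.
- Fan, K. (1953). Minimax theorems. *PNAS*.
- Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J. (2024). Online Newton method for bandit convex optimisation. *COLT*.
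- Foster, D. J., Rakhlin, A., Sekhari, A., Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Hazan, E., Li, Y. (2016). An optimal algorithm for bandit convex optimization. Preprint.
- He, L., Zhang, L. (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.
- Juditsky, A., Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
- Kumagai, W. (2017). Regret analysis for continuous dueling bandit. *NeurIPS*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- Lattimore, T., György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lieb, E., Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*.
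- Liu, M., Chen, Y., Fan, Z., Farina, G., Ozdaglar, A., Zhang, K. (2026). Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221.
- Low, G. H., Kliuchnikov, V., Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. Preprint.
- Lu, Y., Jadav, H., Pedramfar, M., Singh, R., Aggarwal, V. (2026). Online convex optimization with dueling feedback. arXiv:2608.15050.
- mt0-svg (2026). Optimal regret for adversarial bandit convex optimisation in polynomial time. doi:10.5281/zenodo.24115413.
- Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Saha, A., Gopalan, A. (2019). PAC battling bandits in the Plackett–Luce model. *ALT*.
- Saha, A., Koren, T., Mansour, Y. (2025). Dueling convex optimization with general preferences. *ICML*.
- Yue, Y., Joachims, T. (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.

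## Appendix A: Related Works

**Preference feedback.** Yue and Joachims (2009), Kumagai (2017) and Saha et al. (2025) study a fixed objective. The last work allows flat links. Corollary 1 shows that analytic flat links force nearly linear regret once losses change. Saha and Gopalan (2019) quantify the benefit of longer rankings for finitely many items with fixed utilities. For finite action sets and changing utilities, Liu et al. (2026) show that rankings do not in general permit sublinear regret.

Link bias can be removed by repeating a comparison (Chayti et al., 2026; Aiyer and Shao, 2026) or by observing response times (Echenique et al., 2026). Chidambaram et al. (2025) separate pairs from triples for a different task, identifying a distribution of preferences.

**Bandit convex optimization.** Algorithm 1 follows the Newton methods of Lattimore and György (2023), Fokkema et al. (2024) and, most closely, Bakhtiari et al. (2026). Gaussian derivative estimates, damped curvature, penalized extensions and determinant potentials come from this line. Lemma 3(c) is a variant of the regret-switching lemma of Bakhtiari et al. Restarting on negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2021). He and Zhang (2026) also use a scalar restart test at the center. All of these methods use exact or conditionally unbiased loss values.

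**Duality and extrapolation.** Lattimore (2022) and Foster et al. (2022) characterize general partial-feedback games by variational problems over the whole action and environment spaces. Theorem 1 shows that, for convex losses, one dimension suffices. Lemma 1 adapts the duality between estimation and two-point testing developed by Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Our explicit probes use Richardson extrapolation. Stable extrapolation from integer step counts appears in Low et al. (2019).

## Appendix B: Technical Lemmas

We use the following standard facts.

**(F1) Chords.** For $h\in\mathcal H$, the function $h(0)+s\Delta(h)-h(s)$ is concave, vanishes at $0$ and $1$, and equals $J(h)$ at $1/2$. It therefore lies in $[0,2J(h)]$ and has total variation at most $4J(h)$. Also $J(h)=\frac12\int\min\{s,1-s\}\,h''(ds)$.

**(F2) Minimax** (Fan, 1953). Let $\Gamma_i$ be convex lower semicontinuous real functions on a compact convex set. If every finite convex combination of them has minimum at most $\varepsilon$, then some point satisfies $\Gamma_i\le\varepsilon$ for all $i$.

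**(F3) Trace inequality** (Lieb and Thirring, 1976). For positive semidefinite $X,Y$ and an integer $k\ge1$, we have $\operatorname{tr}(XYX)^k\le\operatorname{tr}(X^{2k}Y^k)$.

**(F4) Markov and Bernstein inequalities** (Borwein and Erdélyi, 1995). Let $q$ be a real polynomial of degree at most $k$. On an interval of length $l$, we have $\max|q'|\le(2k^2/l)\max|q|$. Also $|q'(0)|\le(k/r)\max_{[-r,r]}|q|$.

**(F5) Extrapolation weights.** Suppose a linear functional on polynomials of degree at most $k$ is bounded by $C\max_X|q|$, with $X$ compact. By Hahn–Banach, it is integration against a signed measure $\alpha$ on $X$ of total variation $\|\alpha\|\le C$.

Suppose also that each $x\in X$ has a one-round estimator bounded by $\sigma$, with mean $G(x)$. Draw $x\sim|\alpha|/\|\alpha\|$, and multiply its estimator by $\|\alpha\|$ and by the sign of $\alpha$ at $x$. The result is bounded by $C\sigma$ and has mean $\int G\,d\alpha$.

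## Appendix C: Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

Fix $r>\mathcal E_n$ and an algorithm with error at most $r$ on every population. It suffices to construct a $(B,\varepsilon,16)$-probe with $B=256nr$ and $\varepsilon=8r$. Write $\check h(s)=h(1-s)$, apply $h$ coordinatewise to queries, and set $0/0=0$.

*A compact set of candidates.* View the algorithm as a function of its random seed and its signals. Let $\pi_0$ be the law of its query at a uniformly random round when the signals are independent and uniform. Under any population, the corresponding query law has density at most $|\mathcal O|^n$ with respect to $\pi_0$.

Let $\mathcal C$ consist of the pairs $(\omega,\varphi)\in L^2(\pi_0;\mathbb R\times\mathbb R^{\mathcal O})$ with
$$0\le\omega\le|\mathcal O|^n,\qquad\int\omega\,d\pi_0=1,\qquad|\varphi_o|\le B\omega.$$
This set is convex, closed and bounded, hence weakly compact.

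Each pair defines a rule. Draw $q\sim\omega\pi_0$ and toss a fair coin. On heads, query $q$ and output $\varphi_o(q)/\omega(q)$. On tails, query $\mathbf 1-q$ and output $-\varphi_o(q)/\omega(q)$. With $a_o(q)=p_o(h(q))$ and $\check a_o(q)=p_o(\check h(q))$, put
$$\Gamma_{h,p}=\Delta(h)-16J(h)-\int\sum_o\left[\frac{(a_o-\check a_o)\varphi_o}{2}-\frac{(a_o+\check a_o)\varphi_o^2}{2B\omega}\right]d\pi_0.\tag{2}$$
Then $\Gamma_{h,p}=\Delta(h)-\mathbb EY+\mathbb EY^2/B-16J(h)$. Replacing $h$ by $\check h$ reverses the sign of $\Delta(h)-\mathbb EY$ and preserves the other terms. So (1) holds once $\Gamma_{h,p}\le\varepsilon$ for all $h,p$.

The map $(\omega,\varphi_o)\mapsto\varphi_o^2/\omega$ is convex and Lipschitz on the cone $|\varphi_o|\le B\omega$. Hence $\Gamma_{h,p}$ is convex and weakly lower semicontinuous on $\mathcal C$. By (F2), we need only make $\mathbb E_P\Gamma_{h,p}\le\varepsilon$ for each fixed population $P$.

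*Responding to a population.* Now let $\Delta,J,a_o,\check a_o$ denote averages under $P$. If $\Delta-16J\le\varepsilon$, take $\omega=1$ and $\varphi=0$. Otherwise $\theta=\varepsilon/\Delta\in(0,1)$ and $J<\Delta/16$.

Let $P_+$ draw from $P$ with probability $\theta$, and otherwise return the zero loss with a fixed channel. Let $P_-$ be its reflection. By (F1), the mean loss $\theta\bar h$ of $P_+$ satisfies
$$\theta\big(\bar h(s)-\bar h(0)\big)\ge\theta(s\Delta-2J)\ge\varepsilon(s-1/8).$$
The algorithm has error at most $\varepsilon/8$, so $\mathbb E_+\hat s\le1/4$. By symmetry, $\mathbb E_-\hat s\ge3/4$. The two transcript laws $\mathbb P_\pm$, including the seed, thus have total variation distance at least $1/2$. Their Hellinger affinity is at most $\sqrt{3/4}<7/8$.

Put $\chi(q)=\sum_o(a_o-\check a_o)^2/(a_o+\check a_o)$. The signal laws $a^\pm$ of $P_\pm$ at a query $q$ satisfy
$$\sum_o\Big(\sqrt{a_o^+}-\sqrt{a_o^-}\Big)^2\le\sum_o\frac{(a_o^+-a_o^-)^2}{a_o^++a_o^-}\le\theta\chi(q).$$
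In round $t$, the affinity therefore drops by at most the integral of $\theta\chi(q_t)/2$ against $\sqrt{d\mathbb P_+d\mathbb P_-}$ on the past. This measure is at most $(\mathbb P_++\mathbb P_-)/2$.

Let $\omega\pi_0$ be the law of the query at a uniform round under that mixture. Summing over rounds gives $1/8\le(n\theta/2)\int\chi\omega\,d\pi_0$. Equivalently, $\int\chi\omega\,d\pi_0\ge8\Delta/B$. Choose
$$\varphi_o=\frac{B\omega}{2}\cdot\frac{a_o-\check a_o}{a_o+\check a_o}.$$
The averaged integral in (2) is then $(B/8)\int\chi\omega\,d\pi_0\ge\Delta$. Hence $\mathbb E_P\Gamma_{h,p}\le0$. ∎

### C.2 Proof of Lemma 2

Cut $[0,1]$ at $\frac12(1+\theta)^{-j}$ for $j=0,1,\dots$, stopping at the first value at most $\delta$. Cut also at the mirror images. There are $N=O(\theta^{-1}\log(1/\delta))$ pieces. Let $h_i\in\mathcal H$ be the reparametrized restrictions of $h$.

Run the probe on a uniformly random piece and multiply its output by $N$. Since $\sum_i\Delta(h_i)=\Delta(h)$, the left side of (1), with $NB$ in place of $B$, is at most $N\varepsilon+\kappa\sum_iJ(h_i)$.

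The two end pieces contribute at most $\delta$ to this sum, by the Lipschitz bound. On any other piece $[s_0,s_1]$, each point $s$ satisfies $s_1-s_0\le\theta\min\{s,1-s\}$. By (F1),
$$J(h_i)=\frac12\int_{(s_0,s_1)}\min\{s-s_0,s_1-s\}\,h''(ds)\le\frac\theta2\int_{(s_0,s_1)}\min\{s,1-s\}\,h''(ds).$$
Thus $\sum_iJ(h_i)\le\delta+\theta J(h)$. ∎

## Appendix D: Proof of Lemma 3

**Geometry.** A subscript $+$ denotes the state after Step 4, before any restart. Since $M\succeq(\mu/4)I$ and $\|\Lambda\|\le\sqrt2$, we have $\|S\|\le60/A$. When $\|Z_i\|^2\le dL$, the probed segment therefore has length at most $d^{-1/2}$, and $A\operatorname{dist}(X_i,\mathcal K)\le60\sqrt{dL}$. In particular, $|\widetilde Y_i|\le2B$.

The matrix $O=S^{-1}\Lambda M^{-1/2}$ satisfies $OO^\top=I_d$. Moreover, $v(x)=OM^{1/2}\bar x=OM^{1/2}(\bar x-\bar w)$. Consequently,
$$\|v(x)\|\le\sqrt{Q(x)},\qquad\|v(x)\|\le\|M^{1/2}(\bar x-\bar w)\|.\tag{3}$$
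Put $U=\eta\lambda O^\top\widehat HO$. With $\|\cdot\|_1$ denoting the trace norm,
$$M_+=M^{1/2}(I+U)M^{1/2},\qquad\|U\|_1\le4\lambda dL=4L^{-4},\qquad\eta\|\widehat g\|\le2\sqrt{dL}.\tag{4}$$

**The nonlinear part.** Choose $\zeta\in\partial\bar f(w)$ and set $\psi_0(z)=\psi(z)-\langle S\zeta,z\rangle$. Both $\psi$ and $\psi_0$ are convex and $O(1)$-Lipschitz, and they vanish at zero. Also $\psi_0(z)\ge A\operatorname{dist}(w+Sz,\mathcal K)\ge0$.

Gaussian integration by parts gives $g=\mathbb E\nabla\psi$ and $H=\mathbb E[\nabla\psi\,Z^\top]$. Convexity gives $\langle\nabla\psi(z),z\rangle\ge\psi(z)$. Hence
$$0\le\mathbb E\psi_0=\mathbb E\psi\le c\lesssim\sqrt d.$$
Our assumptions also imply $1/T\le\varepsilon\le1$ and $b\le2$.

Fix $z$. Put $x=w+Sz$ and $r=\operatorname{dist}(x,\mathcal K)$, and let $h$ be the restriction of $f$ from $w$ to $\Pi x$. The Lipschitz bound and the subgradient inequality at $w$ give
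$$|\Delta(h)+Ar-\psi(z)|\le r\le\psi_0(z)/A,\tag{5}$$
$$2J(h)\le\Delta(h)-\langle\zeta,\Pi x-w\rangle\le\psi_0(z)-Ar+2r\le\psi_0(z).$$
Let $\beta=\varepsilon+\psi_0/A$, so that $\mathbb E\beta\le b$. For $\|z\|^2\le dL$ we have $(Ar)^2\le60\sqrt{dL}\,\psi_0(z)\le B\beta(z)$. For such $z$, Assumption 1 yields
$$\big|\mathbb E[\widetilde Y\mid Z=z]-\psi(z)\big|\le2\beta(z),\qquad\mathbb E[\widetilde Y^2\mid Z=z]\le4mB\beta(z).\tag{6}$$

**Tails.** For a unit vector $a$, the events $\{\|Z\|^2>dL\}$ and $\{\langle a,Z\rangle^2>L\}$ each have probability at most $2de^{-L/2}$. By Cauchy–Schwarz, any function of size $O((1+\|Z\|)^3)$ integrates to at most $1/T$ over either event, once $C_0$ is large. Therefore
$$\mathbb E[\beta(Z)\langle a,Z\rangle^2]\lesssim Lb,\qquad\|g-S\zeta\|=\|\mathbb E[\psi_0(Z)Z]\|\le\sqrt L\,c+\varepsilon.\tag{7}$$

**Part (a).** Test the errors against $a$ and $aa^\top$. Both $|\langle a,Z\rangle|$ and $|\langle a,Z\rangle^2-1|$ are at most $1+\langle a,Z\rangle^2$. Now apply (6), (7) and the tail bound.

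**Part (b).** We first bound the squared means. The conditions on $B$ give
$$Lc^2\lesssim L\sqrt d\,c\le Bb,\qquad L^2b^2\lesssim Bb,\qquad\|S\zeta\|^2\lesssim A^{-2}\le dB\varepsilon.$$
By (a) and (7), $\|\mathbb E\widehat g\|^2\lesssim dBb$ and $\|\mathbb E\widehat H\|^2\lesssim Bb$. Thus $(\operatorname{tr}W\mathbb E\widehat H)^2\lesssim d^2Bb$.

For the variances, averaging independent terms cancels the factor $m$ in (6). On $\{\|Z\|^2\le dL\}$ we have
$$(ZZ^\top-I)^2\preceq dL\,ZZ^\top+I,\qquad|\operatorname{tr}W(ZZ^\top-I)|\le dL.$$
By (6) and (7), the three variances are $O(dLBb)$, $O(dL^2Bb)$ and $O(d^2L^2Bb)$, respectively.

**Part (c).** Assume $v\ne0$, since otherwise $u=w$. For almost every $z$,
$$f(u)-f(w)=\psi(v)\ge\langle\nabla\psi(z),v\rangle-\big[\langle\nabla\psi(z),z\rangle-\psi(z)\big].$$
The bracket is nonnegative and has mean at most $c$. Let $\theta(z)$ be $\langle v,z\rangle/(\sqrt L\|v\|)$ clipped to $[-1,1]$. Multiply by $1+\theta(z)\in[0,2]$, which has mean one, and integrate:
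$$f(u)-f(w)\ge\langle g,v\rangle+\mathbb E[\theta(Z)\langle\nabla\psi(Z),v\rangle]-2c.$$
Without clipping, the expectation equals $v^\top Hv/(\sqrt L\|v\|)$. Since $|\langle\nabla\psi,v\rangle|=|\langle\nabla F,u-w\rangle|\le2A$, clipping changes it by at most $2Ae^{-L/2}\le\varepsilon$.

**Part (d).** By convexity and (5), a query at relative position $s$ has loss at most $f(w)+s\Delta(h)\le f(w)+s\psi(Z)$. The position $s$ is independent of $Z$, and $0\le\mathbb E\psi\le c$. ∎

## Appendix E: Proofs of Theorems 2 and 1

Regret is at most $T$, so in Sections E.1 and E.2 we may assume $A^2B\le T$.

### E.1 Control of an epoch

**Lemma 4.** Condition on the past at the start of an epoch. With probability at least $1-2e^{-L}$, the following holds after every round of the epoch:
$$\eta\sum_sb_s\le9dL^2\qquad\text{and}\qquad M_+\succeq(\mu/4)I.\tag{8}$$
Here the sum runs over the rounds of the epoch so far.

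*Proof.* Set $\delta=(2dAT)^{-2}$, $D=\det(M^{-1}+\delta I)$ and $W=(I+\delta M)^{-1}$. By (4),
$$\begin{aligned}
D_+/D&=\det\big(I+W^{1/2}((I+U)^{-1}-I)W^{1/2}\big)\\
&\le\exp(-\operatorname{tr}WU+2\operatorname{tr}U^2)\\
&\le1-\operatorname{tr}WU+2(\operatorname{tr}WU)^2+3\operatorname{tr}U^2.
\end{aligned}$$
Write $H=S\Gamma$, where $\Gamma=\mathbb E[\nabla F(w+SZ)Z^\top]$ has norm at most $2A$. We have $O^\top S=M^{-1/2}\Lambda^\top$ and $\|(I-W)M^{-1/2}\|\le\sqrt\delta/2$. Therefore
$$c-\operatorname{tr}(OWO^\top H)=\operatorname{tr}\big(O(I-W)M^{-1/2}\Lambda^\top\Gamma\big)\le2dA\sqrt\delta\le\varepsilon.$$
Lemma 3(a,b) now gives
$$\mathbb E[D_+/D]\le1-\eta\lambda c+O(\eta\lambda dLb)\le\exp(-\eta\lambda c/2+d/T).$$
The last step uses $dLb=dL\varepsilon+c/L^3$, $\eta\varepsilon=d/T$ and $\lambda dL=L^{-4}$.

Thus $D\exp\big(\sum_s(\eta\lambda c_s/2-d/T)\big)$ is a nonnegative supermartingale during the epoch, with initial value at most one. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$. We always have $D\ge\delta^{d+1}\ge e^{-2dL}$. On this event, $\eta\lambda\sum_sc_s\le8dL$, and so $\eta\sum_sb_s\le d+8dL^2\le9dL^2$.

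For the second claim, (F3) and (4) give
$$\operatorname{tr}M_+^{-L}\le\operatorname{tr}\big(M^{-L}(I+U)^{-L}\big)\le\operatorname{tr}\big(M^{-L}(I-LU+2L^2U^2)\big).$$
Since $H\succeq0$, Lemma 3(a,b) implies
$$\mathbb E\operatorname{tr}M_+^{-L}\le\exp(C\eta\lambda L^2b)\operatorname{tr}M^{-L}$$
for an absolute $C$. Apply Ville's inequality to $\operatorname{tr}(M^{-L})\exp(-C\eta\lambda L^2\sum_sb_s)$, again with failure probability $e^{-L}$. On the first event, $C\eta\lambda L^2\sum_sb_s\le9C/L\le1$. On both events,
$$\operatorname{tr}M_+^{-L}\le(d+1)e^{L+1}\mu^{-L}\le(4/\mu)^L,$$
which gives $M_+\succeq(\mu/4)I$. ∎

### E.2 Proof of Theorem 2

Fix $u\in\mathcal K$. Let $t^*$ be the first round after which (8) fails, or $T$ if there is none. Failure has probability at most $2Te^{-L}\le1/T$, so rounds after $t^*$ contribute at most one to the expected regret. Truncate all epochs at $t^*$. Since $\eta b\le1$, every truncated epoch satisfies $\eta\sum_sb_s\le10dL^2$.

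Let $C_1$ be a large absolute constant, chosen before $C_0$. Within an epoch, define
$$a=3A-C_1L\eta\sum_sb_s,\qquad\Theta=\ell+Q/2,\qquad\Psi=\ell(u)+a\sqrt{Q(u)}-\min_{\mathcal K}\Theta,$$
where the sum is over completed rounds. Then $2A\le a\le3A$.

*Stability.* For $x\in\mathcal K$, put $r=\|M^{1/2}(\bar x-\bar w)\|$. Optimality of $w$ gives $\Theta(x)\ge\Theta(w)+r^2/2$. By (3) and (4),
$$\Theta_+(x)\ge\Theta(w)+r^2/4-\eta\|\widehat g\|r\ge\Theta(w)-\eta^2\|\widehat g\|^2.\tag{9}$$
Since $\Theta_+(w)=\Theta(w)$, the new center has $r\le4\eta\|\widehat g\|\le8\sqrt{dL}$. Each round begins with $Q(w)\le A^2$. Hence
$$\sqrt{Q_+(w_+)}\le\sqrt{3/2}\,\big(A+8\sqrt{dL}\big)\le2A\le a_+.$$

*Initial and final potential.* At the start of an epoch, $\Psi\le3A\sqrt{2\mu}\le A^2/4$. After any round, first-order optimality of $w_+$ gives
$$\ell_+(u)+\bar u^\top M_+\bar w_+\ge\ell_+(w_+)+Q_+(w_+).$$
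By Cauchy–Schwarz, $\bar u^\top M_+\bar w_+\le a_+\sqrt{Q_+(u)}$. Therefore $\Psi_+\ge Q_+(w_+)/2$. In particular, $\Psi_+\ge0$ always, and $\Psi_+>A^2/2$ at a restart.

*Drift.* The weight $a_+$ is determined before the current random draws. With $v=v(u)$, concavity of the square root gives
$$\sqrt{Q_+(u)}\le\sqrt{Q(u)}+\frac{\eta\lambda\,v^\top\widehat Hv}{2\sqrt{Q(u)}}.$$
Combine this with (3), (9), Lemma 3(a) and $H\succeq0$. Conditionally on the past,
$$\mathbb E\Psi_+-\Psi\le\eta\langle g,v\rangle+\frac{3\eta}{2L}\frac{v^\top Hv}{\|v\|}+\big(O(1)-C_1\big)L\eta b\sqrt{Q(u)}+\eta^2\mathbb E\|\widehat g\|^2.$$
The choice of $C_1$ makes the third term nonpositive. Let $r_t$ be the conditional expected regret of this round against $u$. Parts (b), (c) and (d) of Lemma 3 give
$$\mathbb E\Psi_+-\Psi\le-\eta r_t+\eta(3c+\varepsilon)+O(\eta dLb)\le-\eta r_t+4A\eta b.$$

*Summation.* In each epoch, $4A\eta\sum_sb_s\le40AdL^2\le A^2/4$. It follows that
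$$\eta\,\mathbb E\sum_{t\le t^*}r_t\le\mathbb E\sum_{\rm epochs}\big(\Psi_{\rm start}-\Psi_{\rm end}+A^2/4\big).$$
An epoch that ends in a restart contributes at most zero. The last epoch contributes at most $A^2/2$. The expected regret is therefore at most $A^2B/2+1\le A^2B$. ∎

### E.3 Proof of Theorem 1

*Lower bounds.* The first inequality is Lemma 1. For the second, choose $x_0,x_1\in\mathcal K$ at distance one. The map $s(x)=\langle x-x_0,x_1-x_0\rangle$ sends $\mathcal K$ onto $[0,1]$. Given a population, run an online learner on the losses $h_t\circ s$, with $(h_t,p_t)$ drawn independently. Output $s(x_{t,i})$ for uniformly random $(t,i)$. The error is at most the learner's worst-case regret divided by $T$.

Next apply (1) to $h(s)=s$. Either $\varepsilon\ge1/2$, or $\mathbb EY^2\ge1/4$ and hence $B\varepsilon\ge1/4$. In both cases $B+n\varepsilon\ge\sqrt n/2$. Thus $V_n\ge\sqrt n/2$.

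*Upper bound.* The claim is trivial for $T\le d^3$. Otherwise put $n=\lceil T/d\rceil$, so that $2V_n\ge\sqrt{T/d}\ge d$. Take a $(B_0,\varepsilon_0,16)$-probe with $B_0+n\varepsilon_0\le2V_n$. Lemma 2, with $\theta=1/(16A)$ and $\delta=1/(16T)$, gives an $(NB_0,\ N\varepsilon_0+1/T,\ 1/A)$-probe with $N\lesssim AL$.

Set $B=2AL^2V_n$. Then
$$B\ge\max\{NB_0,\ A^{3/2},\ \sqrt T/(dA)\},\qquad dB/T\ge N\varepsilon_0+1/T.$$
Increasing $B$ and $\varepsilon$ preserves (1), so Assumption 1 holds with $m=1$. Theorem 2 gives regret at most $2d^3L^{14}V_n$. ∎

## Appendix F: Proofs for the Consequences

### F.1 Proof of Theorem 3

*Upper bound.* A ranking gives independent comparisons of $m=\lfloor K/2\rfloor$ disjoint pairs. Multiply each comparison sign by $2\tau$ in the Plackett–Luce model, or by $\sqrt\pi\,\tau$ in the Thurstone model. For a loss difference $z$, the result has mean $\tau\varrho(z/\tau)$, where
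$$\varrho(z)=2\tanh(z/2)\qquad\text{or}\qquad\varrho(z)=\sqrt\pi\operatorname{erf}(z/2).$$
Both functions are odd, bounded and holomorphic on $|z|<2$, with $\varrho'(0)=1$.

Let $h$ be the restriction of the loss to a segment of length at most $d^{-1/2}$, and write $\Delta=\Delta(h)$. Put $n_0=\lceil L^3(1+1/\tau)\rceil$ and $n_1=4L^2n_0$. For an integer $n\in[n_0,n_1]$, cut the segment into $n$ equal pieces with loss increments $\Delta_i$. Compare the endpoints of a uniformly random piece, and multiply the scaled comparison by $n$. The mean is
$$G_n=\sum_i\tau\varrho(\Delta_i/\tau).$$

All $|\Delta_i|/\tau$, and also $|\Delta|/(n\tau)$, are at most $d^{-1/2}L^{-3}$. On this range, $\varrho(z)-z$ is $O(1/(dL^6))$-Lipschitz. By (F1), $\sum_i|\Delta_i-\Delta/n|\le4J(h)$. Since $\sum_i\Delta_i=\Delta$,
$$G_n=n\tau\varrho\big(\Delta/(n\tau)\big)+O\big(J(h)/(dL^6)\big).$$
By Taylor expansion, the first term is within $O(2^{-L})$ of $q(1/n)$, for a polynomial $q$ of degree at most $L$ with $q(0)=\Delta$.

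Every point of $[0,1/n_0]$ is within $1/(4L^2n_0)$ of one of the nodes $1/n$. By Markov's inequality, every polynomial $q$ of degree at most $L$ therefore satisfies
$$|q(0)|\le\max_{[0,1/n_0]}|q|\le2\max_n|q(1/n)|.$$
Applying (F5) to evaluation at zero gives a one-comparison estimator with
$$|Y|\le\sigma=O\big(L^5(1+\tau)\big),\qquad|\mathbb EY-\Delta|\le1/T+J(h)/A.$$
Assumption 1 now holds with
$$B=\sigma+\sigma\sqrt{T/(md)}+A^{3/2}+\sqrt T/(dA).$$
Theorem 2 gives the stated bound.

*Lower bound.* The term $\sqrt T$ follows from Theorem 1. For the other term we use Theorem 24.2 of Lattimore and Szepesvári (2020). It states that, for linear bandits on the unit ball with standard Gaussian noise and $d\le2n$, every policy has $n$-step regret at least $d\sqrt n/(16\sqrt3)$ for some parameter with $\|\theta\|^2=d^2/(48n)$.

Center $\mathcal K$ at zero, and take $n=KT$ and $f(x)=-2\tau\langle\theta,x\rangle$. This loss is $1$-Lipschitz. One Thurstone ranking can be simulated from $K$ bandit observations. Hence $KR_T(\mathcal K)\ge\tau d\sqrt{KT}/(16\sqrt3)$. ∎

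### F.2 Proof of Theorem 4

Constants in this proof may depend on the model.

*(a)* Since $0\notin\operatorname{aff}\mathcal D$, some matrix $(\varphi_{io})$ has inner product $1$ with every element of $\mathcal D$. Given $h$ and $p$, put
$$G(z)=\sum_{i,o}\varphi_{io}\,p_o\big(h(0)\mathbf 1+ze_i\big).$$
This function is holomorphic and $O(1)$ on $|z|<2r$, and $G'(0)=1$. Choose $i$ uniformly, place point $i$ at $s$ and the others at $0$, and output $K\varphi_{io}$. For $s\in[0,r]$, this bounded estimator has mean $G(h(s)-h(0))$.

The function $G$ is $O(1)$-Lipschitz on $[-r,r]$. By (F1) and Taylor expansion, the mean is within $O(J(h)+2^{-k})$ of a polynomial in $s$ of degree at most $k$ whose derivative at zero is $\Delta(h)$. Apply Markov's inequality and (F5) to differentiation at zero. We obtain an estimator with
$$|Y|=O(k^2),\qquad|\mathbb EY-\Delta(h)|=O\big(k^2(J(h)+2^{-k})\big).$$
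For $k=\lceil\log_2(2n)\rceil$, this is a probe with parameters $O(k^2\sqrt n)$, $O(k^2/\sqrt n)$ and $O(k^2)$. Lemma 2 with $\delta=1/(4n)$ reduces the third parameter to $16$, using $N=O(k^3)$. Thus $V_n=O(k^5\sqrt n)$. Theorem 1 gives both bounds, the upper one being trivial for $T<d$.

*(b)* Choose finitely many $(p_j,y_j)$ and real weights $\gamma_j$ with $\sum_j\gamma_j=1$ and $\sum_j\gamma_j\nabla p_j(y_j\mathbf 1)=0$. Decrease $r$ so that $y_j+[-r,r]\subset\mathcal I$ for all $j$.

Take any $(B,\varepsilon,16)$-probe. Let $G_j(\theta)$ be its mean output under the channel $p_j$ and the loss $h(s)=y_j+\theta s$. Then $G=\sum_j\gamma_jG_j$ extends holomorphically to $|\theta|<2r$, where it is $O(B)$, and $G'(0)=0$. By (1), $|G(\theta)-\theta|=O(\varepsilon)$ on $[-r,r]$.

Apply Bernstein's inequality to $\theta$ minus the degree-$k$ Taylor polynomial of $G$. This gives
$$1=O\big(k\varepsilon+kB2^{-k}\big).$$
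If $B\le T$, take $k$ to be a large multiple of $\log(2T)$ to get $\varepsilon=\Omega(1/\log(2T))$. If $B>T$, the probe already costs more than $T$. Hence $V_T=\Omega(T/\log(2T))$, and Theorem 1 applies. ∎

### F.3 Proof of Corollary 1

1. The Jacobian of a link is $\rho'(0)$ times a fixed nonzero matrix. The affine hull avoids zero exactly when the slopes take a single nonzero value.

2. Every Jacobian entry is a polynomial in $\pi=1/(1+e^y)$ that vanishes at $\pi=0$. No linear combination of such polynomials equals $1$ on an interval. Therefore $0\in\operatorname{aff}\mathcal D$.

3. For pairs, the slopes have magnitudes $1/2$ and $1/\sqrt\pi$, so item 1 applies. For triples, consider the probability that point 1 is ranked second. Its derivative in the first loss, at a tie, is zero under Thurstone by symmetry. Under Plackett–Luce with losses $(z,0,0)$, this probability is $2e^{-z}/((e^{-z}+2)(e^{-z}+1))$, whose derivative at zero is $-1/18$. The Thurstone Jacobian is nonzero, so the two Jacobians are linearly independent. Their affine hull avoids zero. ∎

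### F.4 Proof of Proposition 1

For affine $h$,
$$4\big[\rho(h(\tfrac12)-h(0))-\rho(h(1)-h(0))\big]=\Delta(h).$$
Choosing one of these two comparisons at random gives a bounded unbiased estimator. Assumption 1 concerns only the losses actually played, so Theorem 2 gives the first claim.

For convex losses, consider the following signed measure on $\mathcal H$, where $[h]$ is a unit point mass at $h$:
$$\nu=[s]-[1-s]+2\int_0^1[\delta(a-s)_+]\,da-2\int_0^1[\delta(s-a)_+]\,da.$$
It has total mass zero and total variation six. For every $x<x'$,
$$-\int\rho\big(h(x')-h(x)\big)\,d\nu=(1+x'-x)-(1-x)-x'+O(\delta)=O(\delta).$$
Every $(B,\varepsilon,16)$-probe therefore satisfies $\int\mathbb E_hY\,d\nu=O(B\delta)$. On the other hand, $\int\Delta\,d\nu=2+O(\delta)$ and $\int J\,d|\nu|=O(\delta)$. Integrating (1) and letting $\delta\to0$ gives $6\varepsilon\ge2$. Hence $V_T\ge T/3$, and Theorem 1 gives $R_T(\mathcal K)=\Omega(T)$. ∎
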